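# Box dimension estimation without the signs of wavelet coefficients: an exact minimax bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wavelet estimators of the box dimension of a surface commonly use only the absolute values of the coefficients. We determine the best accuracy of all such estimators in the Gaussian white noise model on $[0,1]^N$, for compactly supported Lipschitz wavelets. Let $0<\alpha<b<1$. Consider the surfaces in a sufficiently large $\alpha$-Hölder ball whose dimension is at least $N+1-b$ and whose total oscillation follows an exact power law at every dyadic scale. The minimax risk of these estimators is asymptotic to
$$b\Big(1+\frac N{2\alpha}\Big)\frac{\log\log n}{\log n}.$$
A corrected form of the estimator of Taheriyoun and Wang attains this value, whereas the oscillation of the denoised surface gives a polynomial rate. The exact bound extends to regular moduli of continuity. Without noise, the wavelet formula for the upper box dimension holds for all functions with a given modulus if and only if the modulus decays faster than every negative power of $\log(1/\delta)$. Finally, in every Schauder basis of $C([0,1]^N)$, changing signs can turn a graph of box dimension $N$ into one of box dimension $N+1$.

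**AMS subject classifications:** Primary 62C20, 28A80; secondary 42C40, 62G05.

**Keywords and phrases:** Box dimension, Minimax lower bound, Modulus of continuity, Oscillation, Wavelet leader.

## 1. INTRODUCTION

### 1.1 General aspect

Think of a surface as the graph $G_x$ of a continuous function $x$ on $[0,1]^N$. If about $\delta^{-D}$ cubes of side $\delta$ are needed to cover it, then $D$ is its box dimension. The number of cubes needed above one grid cell is governed by the oscillation of $x$ in that cell. Noise inflates every oscillation, so it is attractive to work with wavelet coefficients, which can be denoised by thresholding [7].

The link between these coefficients and the dimension goes back to Deliu and Jawerth [6], and Wang [19] used it for noisy curves. Kamont and Wolnik [14] gave a counterexample to the original formula. Jaffard [11] corrected it by using the largest absolute coefficient inside each cell, now called its wavelet leader. The corrected formula is commonly used under a uniform Hölder condition [1, 12].

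Taheriyoun and Wang [18] apply this formula to soft-thresholded coefficients in any dimension. They state the formula, and the consistency of their estimator, for all continuous paths. They also suggest that their method is equivalent to denoising the surface and then counting boxes.

Precise risks are known in Gaussian models. Hall and Wood [9] study box counting for Gaussian processes. Gloter and Hoffmann [8] and Szymanski [17] obtain the optimal rate $n^{-1/(4H+2)}$ for the Hurst index $H$ of noisy fractional Brownian motion. In those models the energy of the coefficients determines the dimension, which is not so for a general surface.

In the theory of pointwise regularity, it is classical that coefficients stacked above one point can add up to an extra logarithmic factor [10]. It is also known that the wavelet criterion there needs some uniform regularity [13], although less than a Hölder condition can suffice [4, Proposition 2]. We are not aware of an earlier minimax bound for the box dimension arising from this effect, or of a sharp regularity condition for the dimension formula.

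### 1.2 The problem of signs

The estimator of [18] can be modified in many ways. One may change its threshold or resolution, replace maxima by other norms, or regress over several scales. All these versions discard the signs of the coefficients. We ask how accurate the best of them can be.

For regular moduli of continuity and sufficiently large balls, we find the answer in the white noise model, including its constant. The lower bound holds even when the log–log plot of the total oscillation is exactly a straight line with known intercept. The bound is attained by the statistic of [18] with a suitable resolution and two explicit corrections. An estimator that keeps the signs does strictly better, so the two approaches are not equivalent.

Section 2 introduces the model and two lemmas. Section 3 states the results, Section 4 evaluates them for three moduli, and Section 5 discusses their scope. All proofs are in the appendices.

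## 2. PRELIMINARIES

Write $\mathbf I=[0,1]^N$, $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the supremum norm and $\log$ for the logarithm to base two. Positive constants $c,C$ may change from line to line. Let $\mathcal D_j$ be the set of closed dyadic subcubes of $\mathbf I$ of level $j$, that is, of side $2^{-j}$. For continuous $x$ put
$$\operatorname{osc}(x;Q)=\max_Qx-\min_Qx,\qquad \operatorname{Osc}(x;j)=\sum_{Q\in\mathcal D_j}\operatorname{osc}(x;Q),\qquad V_j(x)=2^{-jN}\operatorname{Osc}(x;j).$$
The mean oscillation $V_j$ is a seminorm and is nonincreasing in $j$. The number of cubes of side $2^{-j}$ needed to cover $G_x$ is comparable to $2^{jN}+2^j\operatorname{Osc}(x;j)$. Hence
$$\overline{\dim}_{\rm B}G_x=N+1-s(x),\qquad s(x)=\min\Big\{1,\liminf_{j\to\infty}\frac{-\log V_j(x)}j\Big\}.$$

**Wavelets.** We fix an isotropic tensor product basis built from the interval wavelets of [5], smooth enough to be Lipschitz. We use the following standard properties.

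* Each wavelet $\psi_\lambda$ has a level $|\lambda|=m\ge m_*$ and is attached to a cube $Q_\lambda\in\mathcal D_m$, with $2^N-1$ wavelets per cube. The wavelets are orthogonal, have mean zero and are normalized by $\int\psi_\lambda^2=2^{-mN}$.
* The wavelet $\psi_\lambda$ is supported within distance $C2^{-m}$ of $Q_\lambda$, and $\|\psi_\lambda\|\le C$, $\operatorname{Lip}\psi_\lambda\le C2^m$. The $2^{mN}$ scaling functions of level $m$ obey the same bounds, and their span contains the constants.
* There is a compactly supported Lipschitz function $\psi$ such that $\psi(2^m\cdot-k)$ is a basis wavelet attached to $2^{-m}(k+\mathbf I)$, whenever $m\ge m_*$ and this cube lies in $\mathbf I$ at distance at least $C2^{-m}$ from the boundary.

Let $w_\lambda=2^{|\lambda|N}\int x\psi_\lambda$, and define the mean leaders by
$$L_j^M(x)=2^{-jN}\sum_{Q\in\mathcal D_j}\sup\{|w_\lambda|:Q_\lambda\subset Q,\ |\lambda|<M\},\qquad L_j=L_j^\infty .$$
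Define $s_W(x)$ in the same way as $s(x)$, with $L_j$ in place of $V_j$. Jaffard's formula is the identity
$$s(x)=s_W(x).\tag{1}$$

**Observations.** We use the sequence form of the white noise model, which corresponds to equation (9) of [18]:
$$y_\lambda=w_\lambda+\sigma n^{-1/2}2^{|\lambda|N/2}\xi_\lambda.\tag{2}$$
The $\xi_\lambda$ are independent standard normal variables and $\sigma>0$ is known. The scaling coefficients of level $m_*$ are observed in the same way.

Call an estimator *sign-blind* if it is unchanged when all wavelet observations in an arbitrary set of levels are multiplied by $-1$. Every function of $(|y_\lambda|)$ is sign-blind. A sign-blind estimator may also use relative signs within a level.

**Moduli.** A *modulus* is a continuous increasing function $\omega$ on $[0,1]$ with $\omega(0)=0$ and $\omega(\delta)/\delta$ nonincreasing. Let $C^\omega(K)$ consist of the functions with $|x(t)-x(t')|\le K\omega(|t-t'|)$, and let $C^\omega=\bigcup_KC^\omega(K)$. The two monotonicity properties give
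$$\|x\|\le A\,\omega(2^{-M})\ \text{ and }\ \operatorname{Lip}x\le A\,2^M\omega(2^{-M})\quad\Longrightarrow\quad x\in C^\omega(2A).\tag{3}$$
A sum of members of $C^\omega(K)$ with disjoint supports lies in $C^\omega(2K)$, because at most two terms contribute to any increment.

Put
$$\phi(m)=-\log\omega(2^{-m}),\qquad a=\liminf_{m\to\infty}\frac{\phi(m)}{\log m}\in[0,\infty],$$
and read $a/(a+1)$ as $1$ when $a=\infty$. Call $\omega$ *regular* if, for large real $m$, $\phi(m)/m$ is nonincreasing and $\phi(m)/\log m$ is nondecreasing. In that case put $\alpha=\lim\phi(m)/m$. A regular modulus has $a>0$, and it has $a=\infty$ if $\alpha>0$.

The first lemma is a quantitative form of the usual argument for (1); compare [11, 12].

**Lemma 2.1.** *Let $x\in C^\omega(K)$, $m_*\le j\le l$ and $M>j$. Then, with $C$ depending only on the basis,*
$$L_j(x)\le CV_j(x),\tag{4}$$
$$V_l(x)\le C\big\{2^{j-l}V_j(x)+ML_j^M(x)+K\omega(2^{-M})\big\}.\tag{5}$$

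The second lemma shows that signs decide whether the factor $M$ in (5) appears.

**Lemma 2.2.** *There are integers $q,r\ge1$ with the following property. Let $H\ge1$, and let $S$ be a dyadic cube of level at most $m-r$. Then there are basis wavelets $\psi_0,\dots,\psi_{H-1}$ of levels $m,m+q,\dots,m+(H-1)q$, with supports and cubes in the interior of $S$, such that the sums $Z^\pm=\sum_i(\pm1)^i\psi_i$ satisfy*
$$cH\le\|Z^+\|\le CH,\qquad\|Z^-\|\le C,\qquad\operatorname{Lip}Z^\pm\le C2^{m+(H-1)q}.$$
*Moreover, for $j\le m$ and $l\ge j$,*
$$\operatorname{Osc}(Z^+;l)\le CH\,2^{(l-j)(N-1)},\qquad\operatorname{Osc}(Z^-;l)\le C(l-j+1)2^{(l-j)(N-1)}.$$
*The constants depend only on the basis. Up to translation, $Z^\pm$ depend only on $m$ and $H$.*

We call $Z^\pm$ the *chains* of length $H$ starting at level $m$.

## 3. LIMITS OF FRACTAL DIMENSION ESTIMATION

### 3.1 Minimax lower bound

Fix a regular modulus $\omega$, a number $b\in(\alpha,1)$ and $K\ge1$. Let $\mathcal F$ be the set of $x\in C^\omega(K)$ such that, for some $s\in(0,b]$,
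$$K^{-1}2^{-js}\le V_j(x)\le K2^{-js}\qquad\text{for all }j\ge0.$$
Let $\mathcal E\subset\mathcal F$ be the subset on which $V_j(x)=2^{-js}$ for all $j\ge0$. On both classes the box dimension exists and equals $D(x)=N+1-s$. Define $J=J(n)$ and $R_n$ by
$$NJ+2\phi(J)=\log n,\qquad R_n=\frac b2\cdot\frac{\log J}{\phi(J)+\log J}.$$
Note that $J$ is comparable to $\log n$.

**Theorem 3.1.** *Let $\omega$ be regular and $\alpha<b<1$. There is $K_0$, depending only on $\omega$, $b$ and the basis, such that for $K\ge K_0$, under model (2),*
$$\inf_{\hat D\ \text{sign-blind}}\ \sup_{x\in\mathcal E}E_x|\hat D-D(x)|\ge(1-o(1))R_n .$$

The proof is in Appendix B. It builds two random surfaces in $\mathcal E$ whose dimensions differ by almost $2R_n$. Above the noise level, their coefficients differ only by the signs of certain whole levels. Below it, their coefficients have matching moments, a device used for other nonsmooth functionals in [3, 16]. A recursion over the scales makes both power laws exact.

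### 3.2 Attaining the bound

Put
$$M=\lfloor J-4\log J\rfloor,\qquad j_n=\Big\lfloor\frac{\phi(M)+\log M}b\Big\rfloor,\qquad\tau_m=\sigma2^{mN/2}\sqrt{\frac{2\ln n}n}.$$
For $|\lambda|<M$, let $\hat w_\lambda=\operatorname{sgn}(y_\lambda)(|y_\lambda|-\tau_{|\lambda|})_+$ be the universal soft-threshold estimate [7]. Let $\hat x$ be the surface reconstructed from these values and the observed scaling coefficients. Define
$$T_n=N+1+\frac{\log\{L^M_{j_n}(\hat x)+2^{-j_nb}\}}{j_n}+\frac{\log M}{2j_n},\qquad \tilde T_{n,l}=N+1+\frac{\log V_l(\hat x)}l,$$
both truncated to $[N,N+1]$.

The estimator $T_n$ depends only on $(|y_\lambda|)$. Without the floor $2^{-j_nb}$ and the last term, it is the equal-resolution statistic of [18], in our normalization and restricted to levels below $M$. The estimator $\tilde T_{n,l}$ uses the signs.

**Theorem 3.2.** *Let $\omega$ be regular, $\alpha<b<1$ and $K\ge1$. Under model (2):*

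*(i) $\sup_{x\in\mathcal F}E_x|T_n-D(x)|\le(1+o(1))R_n$.*

*(ii) $\sup_{x\in\mathcal E}E_x|\tilde T_{n,1}-D(x)|=O(\omega(2^{-M}))$. For $l=\lfloor\phi(M)\rfloor$, $\sup_{x\in\mathcal F}E_x|\tilde T_{n,l}-D(x)|=O(1/\phi(J))$. Both bounds are $o(R_n)$.*

The proof is in Appendix C. For $K\ge K_0$, the two theorems show that the sign-blind minimax risk is asymptotic to $R_n$ on every class between $\mathcal E$ and $\mathcal F$.

### 3.3 Properties without noise

The next result identifies the range of validity of (1). It needs neither a regular modulus nor a power law.

**Theorem 3.3.** *Let $\omega$ be any modulus.*

*(i) Every $x\in C^\omega$ satisfies $\frac a{a+1}s_W(x)\le s(x)\le s_W(x)$.*

*(ii) If $0<u<v<1$ and $u>\frac a{a+1}v$, there are $x^\pm\in C^\omega$ whose coefficients have the same absolute values and which satisfy*
$$s_W(x^\pm)=s(x^-)=v,\qquad s(x^+)=u.$$

*In particular, (1) holds throughout $C^\omega$ if and only if $a=\infty$. If $a<\infty$, no function of the absolute coefficients gives the upper box dimension throughout $C^\omega$.*

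For the pair in (ii), the array $(|y_\lambda|)$ has the same law under $x^+$ and $x^-$ for every $n$. No estimator based on this array is therefore consistent for all continuous paths. This applies to the equal-resolution statistic of [18] under (2), whatever its threshold, normalization and resolution.

Changing the basis does not restore a formula for all continuous surfaces.

**Theorem 3.4.** *For every Schauder basis of $C(\mathbf I)$ there are $x^\pm\in C(\mathbf I)$ whose coefficients in that basis have the same absolute values and which satisfy*
$$\dim_{\rm B}G_{x^-}=N,\qquad\dim_{\rm B}G_{x^+}=N+1.$$

This is a geometric counterpart of Karlin's theorem that $C[0,1]$ has no unconditional basis [15]. Its proof uses the gliding hump method of [2]. Theorems 3.3 and 3.4 are proved in Appendices D and E.

## 4. EXAMPLES

Table 1 evaluates the bounds for three regular moduli.

*Table 1. Risks on $\mathcal E$ for $K\ge K_0$*

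| $\omega(\delta)$ near zero | Sign-blind minimax risk, asymptotically | Order of the upper bound for $\tilde T_{n,1}$ |
|---|---|---|
| $\delta^\alpha$, $0<\alpha<b$ | $b\big(1+\frac N{2\alpha}\big)\frac{\ln\ln n}{\ln n}$ | $n^{-\alpha/(2\alpha+N)}(\ln n)^{4\alpha}$ |
| $\exp\{-(\ln\frac1\delta)^\beta\}$, $0<\beta<1$ | $\frac b2N^\beta\frac{\ln\ln n}{(\ln n)^\beta}$ | $\exp\{-(1+o(1))(\frac{\ln n}N)^\beta\}$ |
| $(\log\frac1\delta)^{-a}$, $0<a<\infty$ | $\frac b{2(a+1)}$ | $(\ln n)^{-a}$ |

In the first row, discarding signs turns a polynomial rate into a logarithmic one. In terms of the total sample size $n$, the optimal constant grows linearly with $N$. In the last row, no sign-blind estimator is uniformly consistent, although $\tilde T_{n,1}$ is.

## 5. DISCUSSION

The estimators $T_n$ and $\tilde T_{n,l}$ use the same thresholded coefficients. Their risks differ because a leader cannot tell whether wavelets at successive levels reinforce or cancel. One inverse wavelet transform recovers this information.

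Theorem 3.1 is a worst-case result and does not exclude faster sign-blind estimation in Gaussian models such as [8, 17]. The index-$\beta$ Gaussian fields considered in [18] have Hölder paths, so (1) remains valid for them. Our statistical results concern model (2) and do not treat the discretization error of lattice sampling. The tuning of $T_n$ uses $\omega$, $b$ and $\sigma$, and we do not claim that the bounds for $\tilde T_{n,l}$ are optimal.

## APPENDIX A. PROOFS OF LEMMAS 2.1 AND 2.2

*Proof of Lemma 2.1.* For $Q\in\mathcal D_j$, let $Q^*$ be the union of the cubes of $\mathcal D_j$ within distance $C2^{-j}$ of $Q$. It is a rectangle, and $\operatorname{osc}(x;Q^*)$ is at most the sum of the oscillations on its cubes. Since wavelets have mean zero, $|w_\lambda|\le C\operatorname{osc}(x;Q^*)$ when $Q_\lambda\subset Q$. Averaging over $Q$ gives (4).

Let $P_m$ be the orthogonal projection onto the scaling functions of level $m$, and write
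$$x=P_jx+(P_M-P_j)x+(x-P_Mx).$$
The projections are local and preserve constants. Hence $P_jx$ has Lipschitz constant at most $C2^j\operatorname{osc}(x;Q^*)$ on $Q$, which gives $V_l(P_jx)\le C2^{j-l}V_j(x)$. For the same reason, $\|x-P_Mx\|\le CK\omega(2^{-M})$.

At any point, at most $C$ wavelets of each level are nonzero. On $Q$, the middle term is therefore bounded by $CM\max\{|w_\lambda|:Q_\lambda\subset Q^*,\ j\le|\lambda|<M\}$. Averaging gives (5). ∎

*Proof of Lemma 2.2.* Choose $z$ with $\psi(z)\ne0$ whose coordinates are rational with odd denominators. Choose $q$ with $(2^q-1)z\in\mathbb Z^N$, and put $\chi(t)=\psi(z+t)$. For $t_0=2^{-m}(k+z)$ with $k\in\mathbb Z^N$, define
$$\psi_i(t)=\chi\big(2^{m+iq}(t-t_0)\big)=\psi(2^{m+iq}t-k_i),\qquad k_i=2^{iq}k+(2^{iq}-1)z\in\mathbb Z^N.$$
The support and cube of $\psi_i$ lie within distance $C2^{-m-iq}$ of $t_0$. Take $t_0$ nearest to the centre of $S$. If $r\ge m_*$ is large enough, all the $\psi_i$ are basis wavelets with supports and cubes in the interior of $S$.

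We have $Z^+(t_0)=H\chi(0)$. The upper bounds on $\|Z^+\|$ and $\operatorname{Lip}Z^\pm$ follow by summation.

Next consider $\sum(-1)^i\psi_i(t)$ over any interval of indices. Only the indices with $2^{m+iq}|t-t_0|\le C$ contribute, and they form an interval. For these, $\psi_i(t)=\chi(0)+O(2^{m+iq}|t-t_0|)$. The constant terms alternate and the errors sum geometrically. Every such alternating sum is thus bounded by $C$.

A wavelet of level $m'\in[j,l]$ meets at most $C2^{(l-m')N}$ cubes of $\mathcal D_l$ and oscillates by at most $C2^{m'-l}$ on each. Its total oscillation is at most $C2^{(l-j)(N-1)}$. A chain has at most $\min(H,l-j+1)$ such terms. Its terms of level above $l$ together meet at most $C$ cubes, and their sum is bounded by $CH$ for $Z^+$ and by $C$ for $Z^-$. This proves the oscillation bounds. ∎

## APPENDIX B. PROOF OF THEOREM 3.1

### B.1 Surfaces with an exact power law

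Put $\theta=(1+b)/2$ and $\gamma=(1-2^{b-N})/4$. Given $\kappa\in(0,1)$ and an integer $d\ge1$, let $l_j=j+\lceil\kappa j\rceil+d$.

We choose dyadic cubes, called *sites*, in generations $j=0,1,\dots$. In each cube of $\mathcal D_j$ whose interior meets no earlier site, choose one subcube of level $l_j$. These subcubes form the set $\mathcal S_j$. All sites have disjoint interiors. By induction, the interior of each cube of $\mathcal D_l$ meets exactly one site of generation at most $l$.

An *admissible piece of height $h$* on $S\in\mathcal S_j$ is a continuous function $x_S$, supported in the interior of $S$, such that
$$\max x_S=-\min x_S=h,\qquad\operatorname{Osc}(x_S;l)\le C_0h\,2^{(l-j)(N-\theta)}\quad(l\ge l_j).\tag{6}$$

**Lemma B.1.** *Given $s_*\in(0,b)$, $\kappa$ and $C_0$, one can fix $d$ so that the following holds for every $s\in[s_*,b]$. There is a rule which, given the pieces of the generations before $j$, prescribes a height*
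$$\gamma2^{-js}\le h_j\le2^{-js}\tag{7}$$
*provided that those pieces are admissible and have their prescribed heights. If every site receives an admissible piece of its prescribed height, then $x=\sum_Sx_S$ is continuous and $V_l(x)=2^{-ls}$ for all $l\ge0$.*

*Proof.* Let $l\ge1$. A cube of $\mathcal D_{l-1}$ either lies in a site or produces exactly $2^N-1$ sites of generation $l$. The total volume of the sites is at most $\sum_j2^{(j-l_j)N}\le C2^{-d}$. Hence
$$|\mathcal S_l|=(1-2^{-N})2^{lN}\{1+O(2^{-d})\}.$$

Let $O_l=\sum_{j\le l}\sum_{S\in\mathcal S_j}\operatorname{Osc}(x_S;l)$. For $S\in\mathcal S_j$ and $l\le l_j$ we have $\operatorname{Osc}(x_S;l)=2h_j$. Thus $O_0=2h_0$ and
$$O_l-O_{l-1}=2|\mathcal S_l|h_l+E_l,\qquad E_l=\sum_{j:\,l_j<l}\ \sum_{S\in\mathcal S_j}\{\operatorname{Osc}(x_S;l)-\operatorname{Osc}(x_S;l-1)\}.$$
The number $E_l$ depends only on earlier generations. Prescribe
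$$h_0=\frac12,\qquad h_l=\frac{(1-2^{s-N})2^{l(N-s)}-E_l}{2|\mathcal S_l|}.$$
This makes $O_l=2^{l(N-s)}$.

Suppose that (7) holds for $j<l$. Then (6) gives
$$|E_l|\le C_0\sum_{j<l-d}2^{j(N-s)}2^{(l-j)(N-\theta)}\le C2^{-d(\theta-b)}2^{l(N-s)}.$$
Consequently, uniformly in $l\ge1$ and $s$,
$$2^{ls}h_l=\frac{1-2^{s-N}}{2(1-2^{-N})}+O(2^{-d(\theta-b)}).$$
The main term lies in $[2\gamma,1/2]$ and does not depend on $l$. For large $d$ this proves (7) by induction. Since $2^{-s}\le2^{-s_*}<1$, it also gives $h_l\le h_{l-1}$ for large $d$.

The series for $x$ converges uniformly, because its terms have disjoint supports and $h_j\to0$. Let $Q\in\mathcal D_l$, and let $S$ be the site of generation $j\le l$ that meets its interior. If $Q\subset S$, then $x=x_S$ on $Q$. If $S\subset Q$, all other pieces in $Q$ belong to later generations and have heights at most $h_j$. In both cases $\operatorname{osc}(x;Q)=\operatorname{osc}(x_S;Q)$. Summing over $Q$ gives $\operatorname{Osc}(x;l)=O_l$. ∎

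### B.2 Choice of parameters

Fix $s_*$ with $\alpha<s_*<ba/(a+1)$. This is possible because either $a=\infty$, or $\alpha=0<a$. Fix $\kappa\in(0,1)$ with $\alpha':=s_*/(1+2\kappa)>\alpha$. Then $\phi(m)\le\alpha'm+C$ for all $m\ge0$.

The pieces constructed below satisfy (6) with a constant $C_0$ depending only on $b$ and the basis. Fix $d$ from Lemma B.1 for this $C_0$. Let $m_j$ be the least multiple of $2q$ with $m_j\ge l_j+r+2$.

Now fix $\eta\in(0,1/2]$ and put
$$J'=(1+\eta)J,\qquad\mu=(1-\eta)\frac{\log J'}{\phi(J')},\qquad u=\frac b{1+\mu},\qquad\varepsilon=b-u=\mu u.$$
From here on, $n$ is large, depending on $\eta$. We have $\mu\to(1-\eta)/a$, so $u\ge s_*$. If $a=\infty$ then $\varepsilon\to0$, and if $a<\infty$ then $\mu\ge1/(2a)$. Regularity gives $\phi(J')\le(1+\eta)\phi(J)$, whence
$$\varepsilon\ge2\,\frac{1-\eta}{1+\eta}R_n.\tag{8}$$

Let $\Gamma$ be a large constant, to be fixed independently of $\eta$ and $n$. Let $M_j$ be the largest multiple of $2q$ with $\phi(M_j)\le ju+\Gamma$. Thus
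$$2^{-ju}\le2^\Gamma\omega(2^{-M_j}),\qquad ju+\Gamma<\phi(M_j+2q).\tag{9}$$
The second inequality gives $M_j\ge(1+2\kappa)j+(\Gamma-C)/\alpha'-2q$, whereas $m_j\le(1+\kappa)j+C$. For large $\Gamma$ it follows that $M_j\ge\frac{1+2\kappa}{1+\kappa}m_j$. Therefore
$$M_j-m_j\ge\kappa j,\qquad H_j:=1+\frac{M_j-m_j}q\ge\frac{\kappa M_j}{3q}.\tag{10}$$

Call generation $j$ *visible* if $M_j+2q\le J'$, and *hidden* otherwise. The visible generations come first. The first hidden index $j^*$ tends to infinity with $n$, since $j^*u+\Gamma\ge\phi(J'-2q)$.

We claim that, for any fixed $c_1>0$, one can choose $\Gamma$ independently of $\eta$ so that, for large $n$,
$$2^{j\varepsilon}\le c_1H_j\qquad\text{for every visible }j.\tag{11}$$
For large $\Gamma$, every $M_j$ exceeds $2q$ and lies in the range where $\phi(m)/\log m$ is nondecreasing. For visible $j$, (9) then gives
$$j\varepsilon\le\mu\phi(M_j+2q)-\mu\Gamma\le(1-\eta)\log(2M_j)-\mu\Gamma.$$

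If $a<\infty$, this yields $2^{j\varepsilon}\le2^{1-\Gamma/(2a)}M_j$, and (11) follows from (10) for large $\Gamma$.

If $a=\infty$, take $\Gamma$ so large that $c_1H_j\ge2$ for all $j$. Since $M_j\ge j$, the bound $2^{j\varepsilon}\le(2M_j)^{1-\eta}$ gives (11) for all visible $j$ beyond an index that does not depend on $n$. For the remaining $j$, we have $2^{j\varepsilon}\le2$ for large $n$, because $\varepsilon\to0$. This proves the claim.

### B.3 The two surfaces

We apply Lemma B.1 twice, with $s=u$ to build $x^+$ and with $s=b$ to build $x^-$. Denote the prescribed heights by $h_j^\pm$.

*Visible generations.* In $S\in\mathcal S_j$ choose four subcubes of level $l_j+2$. Place in them chains $Z_1^\pm,\dots,Z_4^\pm$ of length $H_j$ starting at level $m_j$. Their last level is $M_j$. Put $U_i^\pm=Z_i^\pm/\|Z_i^+\|$ and
$$x_S^+=h_j^+(U_1^+-U_2^+)+h_j^-(U_3^--U_4^-),$$
$$x_S^-=h_j^+(U_1^--U_2^-)+h_j^-(U_3^+-U_4^+).$$

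By (7) and (11), both $h_j^+/h_j^-$ and its reciprocal are at most $c_1H_j/\gamma$. Also $\|U_i^-\|\le C/H_j$. Fix $c_1\le\gamma$ so small that $h_j^\mp\|U_i^-\|\le h_j^\pm$.

The $U_i^+$ are disjointly supported translates of one function of norm one. Hence $x_S^\pm$ has maximum $h_j^\pm$ and minimum $-h_j^\pm$. Since $h_j^\mp/H_j\le h_j^\pm$, Lemma 2.2 gives
$$\operatorname{Osc}(x_S^\pm;l)\le Ch_j^\pm(l-j+1)2^{(l-j)(N-1)},$$
which implies (6). These pieces are deterministic.

Let $\mathsf F$ reverse the signs at all levels congruent to $q$ modulo $2q$. Because $2q$ divides $m_j$, this map exchanges $U_i^+$ with $U_i^-$. It therefore exchanges $x_S^+$ with $x_S^-$.

*Hidden generations.* Put $k=\lceil18/\eta\rceil$ if $\alpha>0$ and $k=0$ if $\alpha=0$. In both cases $k\varepsilon\to0$.

Let $\nu^0$ be uniform on the nodes $z_i=i/(k+1)$, $1\le i\le k+1$, and let $p_i$ be their Lagrange polynomials. For $A\ge1$ we have $|p_i(A)|\le\{(k+1)A\}^k$. Hence
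$$\nu^0+(k+1)^{-k-1}A^{-k}\Big(\delta_A-\sum_ip_i(A)\delta_{z_i}\Big)$$
is a probability measure with the same moments as $\nu^0$ up to order $k$. Let $\nu_A$ be its symmetrization and $\nu$ that of $\nu^0$. Then $\nu_A$ is supported on $[-A,A]$, has mass at least $c_kA^{-k}$ at each of $\pm A$, and has the same moments as $\nu$ up to order $k$.

Put $\kappa'=\kappa(1-\theta)$, $B_j=\lfloor2^{\kappa'j}\rfloor$ and $v_j=\gamma2^{-jb}$. By (10), a site $S\in\mathcal S_j$ contains at least $B_j$ subcubes of level $M_j-r$. The construction of Lemma 2.2 with $H=1$ therefore gives $B_j$ disjointly supported wavelets $\psi_{S,i}$ of level $M_j$ in $S$, each of norm $\|\psi\|$. Use the same wavelets for both surfaces.

Given the earlier pieces of $x^\pm$, put $A=h_j^\pm/v_j$. By (7), $1\le A\le2^{j\varepsilon}/\gamma$. Independently for each site, draw $\zeta_1,\dots,\zeta_{B_j}$ from $\nu_A^{\otimes B_j}$, conditioned on both $A$ and $-A$ occurring. Set
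$$x_S^\pm=\frac{v_j}{\|\psi\|}\sum_{i=1}^{B_j}\zeta_i\psi_{S,i}.$$
This piece has maximum $h_j^\pm$ and minimum $-h_j^\pm$. For $l\ge l_j$ we have $B_j\le2^{(1-\theta)(l-j)}$, so
$$\operatorname{Osc}(x_S^\pm;l)\le CB_jh_j^\pm2^{(l-j)(N-1)}\le Ch_j^\pm2^{(l-j)(N-\theta)}.$$
Thus the piece is admissible. The map $\mathsf F$ does not affect its level, since $2q$ divides $M_j$.

*Membership in $\mathcal E$.* Every piece of generation $j$, visible or hidden, has norm at most $2^{-ju}$ and Lipschitz constant at most $C2^{M_j-ju}$. By (9), (3) and disjointness of supports, $x^\pm\in C^\omega(K_0)$ with $K_0=C2^\Gamma$. This constant does not depend on $\eta$ or $n$. By Lemma B.1, every realization of $x^\pm$ lies in $\mathcal E$, with
$$D(x^-)=N+1-b,\qquad D(x^+)=N+1-b+\varepsilon.$$
The series converge uniformly, so their wavelet coefficients are those displayed in the pieces. All other coefficients vanish.

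### B.4 Comparison of the observations

Let $j$ be hidden. Then $M_j>J'-2q$, so $M_j-J\ge\eta M_j/3$ for large $n$. Divide the observations of this generation by their noise standard deviation. By (9) and the definition of $J$, their conditional means are bounded in absolute value by
$$C\sqrt n\,2^{-NM_j/2-\phi(M_j)}\le C2^{-N(M_j-J)/2}\le\Theta_j:=C2^{-N\eta M_j/6}.$$

We also have $(k+1)\eta M_j\ge18j$. For $\alpha>0$, this follows from the choice of $k$. For $\alpha=0$, it follows for large $n$ from $js_*\le\phi(M_j+2q)=o(M_j)$. Thus $\Theta_j^{k+1}\le C_k2^{-3jN}$.

If $g$ is the standard normal density, Taylor's formula gives
$$\Big\|g(\cdot-\vartheta)-\sum_{i=0}^k\frac{(-\vartheta)^i}{i!}g^{(i)}\Big\|_{L^1}\le C_k|\vartheta|^{k+1}.$$
Since the moments match, replacing $\zeta\sim\nu_A$ by $\zeta\sim\nu$ changes the law of one observation by at most $C_k2^{-3jN}$ in total variation. Generation $j$ has at most $2^{jN}B_j\le2^{2jN}$ such observations. Removing the conditioning at one site costs at most $2\exp(-c_kB_jA^{-k})$, and $k\varepsilon\le\kappa'/2$ for large $n$.

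Let $\mathsf Q_j$ be the law of the observations of generation $j$ when all its $\zeta_i$ are independent with law $\nu$. It depends neither on the surface chosen nor on the earlier pieces. We have shown that, given all earlier pieces and observations, the actual law is within
$$e_j=C_k2^{-jN}+2^{jN+1}\exp(-c_k2^{\kappa'j/2})$$
of $\mathsf Q_j$. By coupling successive generations, the joint law of the hidden observations under either surface is within $\sum_{j\ge j^*}e_j=o(1)$ of $\bigotimes_{j\ge j^*}\mathsf Q_j$.

All remaining observations have deterministic means and are independent of the hidden ones. The map $\mathsf F$ takes their law under $x^-$ to their law under $x^+$. A sign-blind estimator satisfies $\hat D\circ\mathsf F=\hat D$, so its two laws are at total variation distance $o(1)$.

Since $|z-D(x^+)|+|z-D(x^-)|\ge\varepsilon$ for every real $z$, the average of the two Bayes risks is at least $(1-o(1))\varepsilon/2$. Apply (8), let $n\to\infty$, and then let $\eta\to0$. ∎

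## APPENDIX C. PROOF OF THEOREM 3.2

Regularity gives $(M/J)\phi(J)\le\phi(M)\le\phi(J)$, so $\phi(M)\sim\phi(J)$. Since $\alpha<b$, we have $m_*\le j_n<M$ for large $n$. Moreover, for large $n$,
$$\tau_M\le\sigma\sqrt{2\ln n}\,J^{-2N}2^{-\phi(J)}\le\frac{\omega(2^{-M})}M\le2^{-j_nb}.\tag{12}$$
Also $R_n\phi(J)\to\infty$, and therefore $1/\phi(J)=o(R_n)$ and $\omega(2^{-M})=o(R_n)$.

The reconstruction uses $2^{MN}$ observations. Let $\Omega$ be the event that the noise in each of them is at most the threshold of its level in absolute value. Then
$$P(\Omega^c)\le2^{MN}/n\le\omega(2^{-M})^2.$$
The errors of the truncated estimators are at most one, so $\Omega^c$ contributes negligibly to every asserted bound. We work on $\Omega$, with $x\in\mathcal F$ of exponent $s$.

(i) Write $j=j_n$ and $W=L_j^M(\hat x)+2^{-jb}$. We have $|w_\lambda|-2\tau_M\le|\hat w_\lambda|\le|w_\lambda|$ for $|\lambda|<M$. By (4), $W\le C2^{-js}$.

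Apply (5) with $l=j+p$. Since $b<1$, we can fix $p$ so that the first term on its right is at most half of $K^{-1}2^{-(j+p)s}$ for all $s\le b$. Together with (12), this gives
$$c2^{-js}\le ML_j^M(x)+\omega(2^{-M})\le3MW.$$
Thus $-\log M-C\le\log W+js\le C$, and
$$|T_n-D(x)|\le\frac{\frac12\log M+C}{j_n}=(1+o(1))R_n.$$

(ii) On $\Omega$,
$$\|\hat x-x\|\le C\sum_{m<M}\tau_m+\|x-P_Mx\|\le C\omega(2^{-M}).$$
Hence $|V_l(\hat x)-V_l(x)|\le C\omega(2^{-M})$ for every $l$. On $\mathcal E$ we have $V_1(x)=2^{-s}\ge1/2$, which gives the first bound.

For $l=\lfloor\phi(M)\rfloor$, we have $\omega(2^{-M})=o(2^{-lb})$. Thus $V_l(\hat x)/V_l(x)\to1$ uniformly on $\mathcal F$, and the error is at most $(1+\log K)/l$ for large $n$. ∎

## APPENDIX D. PROOF OF THEOREM 3.3

(i) Inequality (4) gives $s(x)\le s_W(x)$. For the other inequality we may assume that $a>0$ and $s_W(x)>0$. Take $0<a'<a$ and $0<v<s_W(x)$, and put $u=va'/(a'+1)<1$.

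For large $j$, let $M=\lceil2^{jv/(a'+1)}\rceil$. Then $M>j$, $L_j(x)\le2^{-jv}$ and $\omega(2^{-M})\le M^{-a'}$. By (5),
$$V_{j+p}(x)\le C2^{-p}V_j(x)+C'2^{-ju}.$$
Fix $p$ with $C2^{-p(1-u)}\le1/2$. The numbers $z_j=2^{ju}V_j(x)$ then satisfy $z_{j+p}\le z_j/2+C''$ for large $j$, so they are bounded. Thus $s(x)\ge u$. Let $a'\uparrow a$ and $v\uparrow s_W(x)$.

(ii) The hypothesis allows us to choose $a'$ with $a<a'<u/(v-u)$. There are arbitrarily large integers $M$ with $\phi(M)\le a'\log M$. For such $M$ put
$$j=\Big\lceil\frac{a'\log M}u\Big\rceil,\qquad H=\lceil2^{j(v-u)}\rceil.$$
Then $2^{-ju}\le\omega(2^{-M})$ and $H=o(M)$, so $j+r+qH\le M$ for large $M$.

In each cube of $\mathcal D_j$, place the chains of length $H$ starting at level $j+r$. Let $f^\pm$ be $2^{-jv}$ times their sum. Lemma 2.2 and (3) give $f^\pm\in C^\omega(C)$, $\|f^\pm\|\le C2^{-ju}$ and
$$L_j(f^\pm)=2^{-jv},\qquad V_j(f^+)\ge c2^{-ju},$$
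$$V_l(f^-)\le C2^{-lv},\qquad V_l(f^+)\le C2^{-lu}\qquad(l\ge0).$$
The last line follows from the norm bounds for $l\le j$ and from the oscillation bounds for $l>j$. The constants do not depend on $M$.

Take a rapidly increasing sequence $M_p$ of such integers, with corresponding $j_p$ and $f_p^\pm$, so that $j_{p+1}>M_p$. Put $x^\pm=\sum_pp^{-2}f_p^\pm\in C^\omega$. The summands occupy disjoint sets of levels. Hence $x^+$ and $x^-$ have the same absolute coefficients, and $L_{j_p}(x^\pm)\ge p^{-2}2^{-j_pv}$. With (i), this gives
$$v\le s(x^-)\le s_W(x^\pm)\le v.$$

We also have $s(x^+)\ge u$. The summands before the $p$th have a Lipschitz sum, with a constant $C_{p-1}$ known before $M_p$ is chosen. Thus
$$V_{j_p}(x^+)\ge cp^{-2}2^{-j_pu}-C_{p-1}2^{-j_p}-C2^{-j_{p+1}u}.$$
If the sequence grows fast enough, the right side is at least half its first term. Therefore $s(x^+)=u$. ∎

## APPENDIX E. PROOF OF THEOREM 3.4

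Let $\Pi_k$ be the partial sum projections of the basis, with $\Pi_0=0$. Their norms are bounded by a constant $C_\Pi$. The coefficient functionals are finite signed measures, and together they have at most countably many atoms. If $z$ is not such an atom, dominated convergence shows that the tent $\Lambda_{z,\rho}(t)=(1-|t-z|/\rho)_+$ satisfies $\Pi_k\Lambda_{z,\rho}\to0$ as $\rho\to0$, for each $k$.

*Construction.* At stage $p\ge1$ we choose a level $j_p$, as specified below. In the interior of each $Q\in\mathcal D_{j_p}$ choose a point that is not an atom. Centre $2^{j_p}$ tents there, supported in the interior of $Q$, with decreasing radii, the $m$th radius being at most $2^{-j_p-m}$. Multiply the $m$th tent by $(-1)^{m-1}4^{-p}2^{-j_p}$.

List these functions in order of construction as $f_1,f_2,\dots$. Let $\sigma_i$ be the sign of $f_i$, and put $F_i=f_1+\dots+f_i$. Choose the radii and integers $0=k_0<k_1<\cdots$ alternately, so that
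$$\|\Pi_kf_i\|\le2^{-i}\quad(k\le k_{i-1}),\qquad\|F_i-\Pi_{k_i}F_i\|\le2^{-i}.\tag{13}$$

Let $i_p$ be the number of tents constructed before stage $p$. Let $\mathcal K_p$ be the ball of radius $2C_\Pi i_p$ in the range of $\Pi_{k_{i_p}}$. This set is compact, hence equicontinuous, and is known before stage $p$. Choose $j_p>j_{p-1}$ with $j_p\ge p^2$, so large that every member of $\mathcal K_p$ oscillates by at most $4^{-p}/6$ on each cube of $\mathcal D_{j_p}$.

*Change of signs.* The sum of the $|f_i|$ of stage $p$ has norm $4^{-p}$. Thus $\sum|f_i|$ and $x^-:=\sum f_i$ converge uniformly, and $\|x^-\|\le1$. By (13), $\|\Pi_{k_i}x^--F_i\|\le2^{1-i}$. The blocks $\Delta_i=(\Pi_{k_i}-\Pi_{k_{i-1}})x^-$ therefore satisfy $\|\Delta_i-f_i\|\le6\cdot2^{-i}$. It follows that
$$x^+:=\sum_i\sigma_i\Delta_i$$
converges uniformly. Its coefficients agree with those of $x^-$ up to sign.

*Dimension of $G_{x^+}$.* Write
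$$x^+=\sum_{i\le i_p}\sigma_i\Delta_i+\sum_{i>i_p}|f_i|+\sum_{i>i_p}\sigma_i(\Delta_i-f_i),$$
and let $Q\in\mathcal D_{j_p}$. The first sum belongs to $\mathcal K_p$. In the second, stage $p$ oscillates on $Q$ by $4^{-p}$, and all later stages together by at most $4^{-p}/3$. The third oscillates by at most $12\cdot2^{-i_p}$. This is below $4^{-p}/6$ for large $p$, because $i_p\ge2^{j_{p-1}}$.

Hence $V_{j_p}(x^+)\ge4^{-p}/3$ for large $p$. For $j_{p-1}<l\le j_p$, monotonicity gives $V_l(x^+)\ge4^{-p}/3$, while $p\le1+\sqrt l$. Thus $l^{-1}\log V_l(x^+)\to0$, and $\dim_{\rm B}G_{x^+}=N+1$.

*Dimension of $G_{x^-}$.* Let $X_p$ be the sum of the $f_i$ of stage $p$. Concentric tents decrease pointwise with their radii, so $0\le X_p\le4^{-p}2^{-j_p}$. This gives $V_l(X_p)\le4^{-p}2^{-l}$ for $l\le j_p$.

Let $l>j_p$. At each centre, at most $l$ tents have radius at least $2^{-l}$. Before scaling, each has total oscillation at most $C2^{(l-j_p)(N-1)}$ at level $l$. The alternating sum of the remaining tents is bounded by one and meets at most $C$ cubes. Hence
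$$V_l(X_p)\le2^{(j_p-l)N}\,4^{-p}2^{-j_p}\,C(l+1)2^{(l-j_p)(N-1)}=C4^{-p}(l+1)2^{-l}.$$
Summing over $p$ gives $V_l(x^-)\le C(l+1)2^{-l}$. Every graph over $\mathbf I$ has lower box dimension at least $N$, so $\dim_{\rm B}G_{x^-}=N$. ∎
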